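# SFBD-OMNI Revisited: A convergence proof from a single convexity inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution can be learned from many corrupted samples and a few clean ones by repeatedly reconstructing the former and mixing in the latter. Lu, Yu and Lo (2026) call this scheme SFBD-OMNI. They show that it converges even when only a fraction of the reconstructions is refreshed in each round. In this work, we give a simpler proof of their theorem. The update is a mixture whose weights do not depend on the current iterate, so joint convexity of the Kullback–Leibler divergence compares the updates of any two distributions. This one comparison yields descent, global optimality and the convergence rate. The proof needs no variational formula, surrogate objective or optimality condition, and it gives the rate for the last iterate.

## 1 Introduction

Diffusion and bridge models are often trained in domains where clean data are scarce and corrupted data are plentiful. A common remedy is expectation–maximization (EM): reconstruct the corrupted samples with the current model, then retrain on the reconstructions (Bai et al., 2024; Hosseintabar et al., 2025). SFBD-OMNI (Lu et al., 2026) adds two features to this loop. It mixes in a clean prior with weight $\lambda$, and it refreshes only a fraction $\gamma$ of the reconstructions at a time.

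The main guarantee of Lu et al. is their Proposition 4. It says that the iterates converge to the minimizer of a regularized Kullback–Leibler (KL) objective, identifies the limit as $\lambda\to0$, and gives a rate of order $1/(\gamma K)$. The proof passes through a variational surrogate, a proximal reading of the partial refresh, and a study of fixed points by Lagrange multipliers. The rate then takes a separate argument. This prompts the question: *Can the whole theorem be read off from the form of the update?*

In this work, we show that it can. Joint convexity gives one inequality between two arbitrary distributions and their updates. Comparing an iterate with its predecessor gives descent. Comparing it with a truncation of the optimum gives convergence. Comparing it with an exact solution gives the rate. For plain EM, the inequality goes back to Csiszár and Tusnády (1984). Our contribution is a direct derivation that covers the prior and the partial refresh at once, and the short proof built on it. Appx A discusses earlier work, and Appx B contains the entire proof.

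## 2 Preliminary

**Notation and joint convexity.** We write $D$ for the KL divergence. Distributions are identified with their densities with respect to a common dominating measure, so atoms are allowed. Terms with coefficient zero are omitted. For a probability measure $\nu$ and measurable families of distributions $\alpha_z,\beta_z$,

$$
D\big(\mathbb E_{z\sim\nu}\,\alpha_z\,\big\|\,\mathbb E_{z\sim\nu}\,\beta_z\big)\le \mathbb E_{z\sim\nu}\,D(\alpha_z\|\beta_z). \tag{1}
$$

This is Jensen's inequality for the convex function $(u,v)\mapsto u\log(u/v)$, applied pointwise and then integrated.

**The ambient projection problem.** As in Lu et al., the corruption process has a density $r(y\mid x)>0$. Let $\mathcal Tp(y)=\mathbb E_{x\sim p}\,r(y\mid x)$ and $q=\mathcal Tp_{\rm data}$. Given a prior $h$ and a weight $\lambda\ge0$, the objective on the set $\mathcal P(X)$ of clean distributions is

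$$
J(p)=F(p)+\lambda G(p),\qquad F(p)=D(q\|\mathcal Tp),\qquad G(p)=D(h\|p). \tag{2}
$$

It is convex by (1). We write $p_\lambda^*$ for its minimizer, and $h^\dagger$ for the minimizer of $G$ over $\mathcal S(q)=\{p:\mathcal Tp=q\}$.

**SFBD-OMNI.** Denote the posterior under $p$, and its average, by

$$
u_y^p(x)=\frac{p(x)\,r(y\mid x)}{\mathcal Tp(y)},\qquad Mp=\mathbb E_{y\sim q}\,u_y^p .
$$

Given $p^0$ and $\gamma\in(0,1]$, the algorithm sets $\tilde p^0=Mp^0$ and

$$
\tilde p^{k+1}=\gamma Mp^k+(1-\gamma)\tilde p^k,\qquad p^{k+1}=\frac{\tilde p^{k+1}+\lambda h}{1+\lambda}. \tag{3}
$$

For $k\ge1$, substituting $\tilde p^k=(1+\lambda)p^k-\lambda h$ gives $p^{k+1}=(p^k)^+$, where

$$
p^+=(1-\gamma)\,p+a\,\mathbb E_{y\sim q}\,u_y^p+a\lambda\,h,\qquad a=\frac{\gamma}{1+\lambda}. \tag{4}
$$

The three weights sum to one. Since $\tilde p^1=Mp^0$, the first step $p^0\mapsto p^1$ is (4) with $\gamma=1$.

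## 3 A Comparison Inequality

For any two distributions $s$ and $p$, Eq (4) expresses $s^+$ and $p^+$ as mixtures with the same weights. Applying (1) to them gives the following.

**Lemma 1 (Comparison).** *Let $J(s)<\infty$. Suppose that $s\le Cp$ for some constant $C$, or that $D(s^+\|p)<\infty$. Then*

$$
a\,[J(p)-J(s)]+D(s^+\|p^+)\;\le\;\mathbb E_{s^+}\log\frac sp\;\le\;D(s^+\|p). \tag{5}
$$

Progress relative to $s$ is measured by the divergence from $s^+$. For this reason $s$ need not be a minimizer or a fixed point, and we never have to characterize either.

## 4 Convergence of SFBD-OMNI

Lu et al. state their result "under mild assumptions" without listing them. We use the following.

- **(A1)** $\mathcal P(X)$ is a compact metric space on which $F$ and $G$ are lower semicontinuous.
- **(A2)** The minimizers $p_\lambda^*$, for $\lambda>0$, and $h^\dagger$ are unique, and $G(h^\dagger)<\infty$.
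- **(A3)** $J(p^1)<\infty$ and $p_\lambda^*\ll p^1$.

The original proof relies on all three. Its Appx D invokes the compactness, semicontinuity and uniqueness in (A1)–(A2), and uses $\lambda G(h^\dagger)\to0$. Its descent argument presumes finite objective values. It also treats $p_\lambda^*$ as a density and $G$ as strictly convex on densities. Strict convexity requires $h>0$ almost everywhere, so $p_\lambda^*\ll h\ll p^1$.

**Proposition 1 (Convergence to the optimum; Lu et al., 2026, Prop 4).** *Let $\gamma\in(0,1]$, and let $p^k$ follow (3).*

1. *For $\lambda>0$, under (A1)–(A3), $p^k\to p_\lambda^*$ as $k\to\infty$.*
2. *Under (A1)–(A2), this limit satisfies $p_\lambda^*\to h^\dagger$ as $\lambda\to0$.*
3. *For the limiting recursion $\lambda=0$, for all $k\ge0$ and $K\ge1$,*

$$
D(h^\dagger\|p^{k+1})\le D(h^\dagger\|p^k),\qquad
\min_{1\le k\le K}D(q\|\mathcal Tp^k)=D(q\|\mathcal Tp^K)\le\frac{D(h^\dagger\|p^0)}{\gamma K}. \tag{6}
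$$

**Arbitrary initialization.** For $\lambda>0$ we have $p^1\ge\frac{\lambda}{1+\lambda}h$, and hence

$$
J(p^1)\le F(h)+(1+\lambda)\log(1+1/\lambda).
$$

So (A3) holds for *every* $p^0$ as soon as $F(h)<\infty$ and $p_\lambda^*\ll h$. By (1), $F(h)$ is finite whenever $y$ is a bounded function of $x$ plus nondegenerate Gaussian noise. Any later iterate may also replace $p^1$ in (A3) and in the proof. We do not assume that $D(p_\lambda^*\|p^k)$ is finite for any $k$.

**The meaning of $\lambda\to0$.** Parts 2 and 3 read this phrase as the original proof does: the limit is $\lim_{\lambda\to0}\lim_{k\to\infty}p^k$, and the inequalities concern $\lambda=0$. The other readings are false. If $r$ does not depend on $x$, then $h^\dagger=h$, while the recursion with $\lambda=0$ stays at $p^0$. If $\lambda>0$, $h\notin\mathcal S(q)$ and $p^0=h^\dagger$, then $p^1\notin\mathcal S(q)$, and both inequalities in (6) fail at the first step.

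**Beyond the original setting.** The same argument handles noncompact spaces and singular optima. The next result is not needed for Proposition 1.

**Proposition 2.** *Let $\lambda>0$ and $J(p^1)<\infty$, and suppose that $J$ has a unique minimizer $p_\lambda^*$.*

1. *If $p_\lambda^*\ll h$, then $p^k\to p_\lambda^*$ in total variation, on any measurable space $X$.*
2. *Let $X$ be a compact metric space and let each $r(y\mid\cdot)$ be continuous. Then $p^k\to p_\lambda^*$ weakly if and only if $\operatorname{supp}p_\lambda^*\subseteq\operatorname{supp}(p^0+h)$.*

**Comparison to existing proofs.** The only earlier proof of the full statement that we know is that of Lu et al. Our proof removes its Donsker–Varadhan surrogate, its proximal reformulation, its passage from cluster points to fixed points, and its Lagrange-multiplier lemma. It also needs no continuity of the update map and no second argument for the rate.

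The proofs we know for special cases take one of three routes to the optimum.

- *Direct arguments* in finite dimensions combine a descent lemma, optimality conditions at a minimizer, and a further inequality for the divergence from that minimizer (Iusem, 1992; Zhao, 2021).
- *Alternating minimization* lifts the problem to joint distributions, identifies two projections, and establishes an inequality for each (Csiszár and Tusnády, 1984; Chae et al., 2017a).
- *Mirror descent* constructs a surrogate problem, verifies its convexity and relative smoothness, and applies a general convergence theorem (Aubin-Frankowski et al., 2022; Chu and Li, 2026).

Here one application of (1) replaces each of these lists, for all $\lambda$ and $\gamma$. When an exact solution is available, as in part 3, a one-step Jensen argument was already known. The saving is that an equally short computation also gives descent and the regularized case.

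## 5 Discussion

In this work, we derived the convergence theorem for SFBD-OMNI from the mixture form of its update. The prior and the partial refresh each add one component to the mixture, so neither needs its own analysis. Like the original theorem, our results concern the exact population iteration. They do not address sampling error or the error of a learned posterior.

## A Related Work

For $\lambda=0$ and $\gamma=1$, Eq (4) is the Richardson–Lucy iteration, or EM for a mixing distribution. Its finite-dimensional convergence theory is due to Cover (1984), Csiszár and Tusnády (1984), and Vardi et al. (1985), with a short proof by Iusem (1992). Byrne (1993) treats the objective (2) in finite dimensions with $\gamma=1$. Rates of order $1/K$ appear in Zhao (2021), Aubin-Frankowski et al. (2022), Hosseintabar et al. (2025), and Chu and Li (2026). Modrzyk et al. (2026) obtain such a rate in finite dimensions with convex regularizers.

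The closest work is Csiszár and Tusnády (1984). For plain EM, Lemma 1 follows by adding their three-point and four-point inequalities. Telescoping against an arbitrary comparison point is also their idea. Chae et al. (2017a, Thm 3.1) apply that theory to densities, assuming a minimizing sequence at finite divergence from the iterates. Step 3 below constructs suitable comparison points by truncation. The same paper gives the Jensen argument for an exact solution, which Lu et al. have for all $\gamma$.

Comparing with an approximation of the minimizer is a familiar device in optimization over measures; see Chizat (2021). Chae et al. (2017b) prove convergence of plain EM to a discrete optimum, a precedent for part 2 of Proposition 2. Our proof of part 2 of Proposition 1 is the standard penalty argument, which Lu et al. also use. None of the results in this section is assumed below.

## B Theoretical results related to the convergence

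**Lemma 1 (restated).** *If $J(s)<\infty$, and either $s\le Cp$ or $D(s^+\|p)<\infty$, then*

$$
a\,[J(p)-J(s)]+D(s^+\|p^+)\le\mathbb E_{s^+}\log\frac sp\le D(s^+\|p).
$$

*Proof.* Put $\ell=\log(s/p)$. Since $J(s)<\infty$, we have $\lambda h\ll s$ and hence $s^+\ll s$. By $\log t\le t-1$,

$$
\ell\le\log\frac{s^+}{p}+\frac{s}{s^+}-1\qquad s^+\text{-a.e.}
$$

This bound, or $\ell\le\log C$, shows that the positive part of $\ell$ is integrable under $s^+$, and so under each of its three components. Integrating the bound gives the second inequality.

For the first, apply (1) to (4) and use $\log(u_y^s/u_y^p)=\ell-\log\big(\mathcal Ts(y)/\mathcal Tp(y)\big)$:

$$
\begin{aligned}
D(s^+\|p^+)
&\le(1-\gamma)\,D(s\|p)+a\,\mathbb E_q\,D(u_y^s\|u_y^p)+a\lambda\,D(h\|h)\\
&=(1-\gamma)\,\mathbb E_s\ell+a\,\mathbb E_{Ms}\ell-a\,\mathbb E_q\log\frac{\mathcal Ts}{\mathcal Tp}\\
&=\mathbb E_{s^+}\ell-a\Big[\mathbb E_q\log\frac{\mathcal Ts}{\mathcal Tp}+\lambda\,\mathbb E_h\ell\Big].
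\end{aligned}
$$

The two terms in brackets are $F(p)-F(s)$ and $\lambda[G(p)-G(s)]$. Both exceed $-\infty$, so no expression $\infty-\infty$ occurs. Their sum is $J(p)-J(s)$. ∎

**Proposition 1 (restated).** *Under the assumptions stated in Sec 4, $p^k\to p_\lambda^*$ for $\lambda>0$, $p_\lambda^*\to h^\dagger$ as $\lambda\to0$, and (6) holds for $\lambda=0$.*

*Proof.* **Step 1: descent.** Taking $p=s^+$ in (5) gives $J(s^+)\le J(s)$, which is trivial if $J(s)=\infty$. Thus $J(p^1)\ge J(p^2)\ge\cdots$. Call the limit $J_\infty$.

**Step 2: telescoping.** Let the pair $(s,p^1)$ satisfy the hypotheses of Lemma 1. Apply the first inequality in (5) at $p^1$, and the outer inequality at $p^2,\dots,p^K$. Each application shows that the next divergence $D(s^+\|p^{k+1})$ is finite. Summing and using Step 1,

$$
aK\,[J(p^K)-J(s)]\le\mathbb E_{s^+}\log\frac{s}{p^1}. \tag{7}
$$

If $s\le Cp^1$, the right side is at most $\log C$. Letting $K\to\infty$ then gives $J_\infty\le J(s)$.

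**Step 3: truncation.** Assume $J(p^1)<\infty$. We claim that

$$
J_\infty\le J(t)\qquad\text{for every distribution } t\ll p^1. \tag{8}
$$

Fix $\varepsilon\in(0,1)$. Put $s=(1-\varepsilon)t+\varepsilon p^1$ and $m_n=\min(s,np^1)$, and let $Z_n$ be the mass of $m_n$. Then $\varepsilon p^1\le m_n\uparrow s$, so $\mathcal Tm_n\uparrow\mathcal Ts$ and $0<Z_n\le1$. Step 2 gives

$$
J_\infty\le J(m_n/Z_n)\le\mathbb E_q\log\frac{q}{\mathcal Tm_n}+\lambda\,\mathbb E_h\log\frac{h}{m_n}.
$$

The right side is finite because $m_n\ge\varepsilon p^1$. By monotone convergence it decreases to $J(s)\le(1-\varepsilon)J(t)+\varepsilon J(p^1)$. Letting $\varepsilon\to0$ proves (8).

**Convergence to $p_\lambda^*$.** By (A3) and (8), $J_\infty\le J(p_\lambda^*)$. Lower semicontinuity makes every cluster point of $(p^k)$ a minimizer, hence equal to $p_\lambda^*$. Compactness gives part 1.

**The limit $\lambda\to0$.** Comparing with $h^\dagger$ gives $F(p_\lambda^*)+\lambda G(p_\lambda^*)\le\lambda G(h^\dagger)$. So $F(p_\lambda^*)\to0$ and $G(p_\lambda^*)\le G(h^\dagger)$. Every cluster point therefore lies in $\mathcal S(q)$ and minimizes $G$ there, so it equals $h^\dagger$. Compactness gives part 2.

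**The rate.** Let $\lambda=0$, so that $a=\gamma$ and $J=F$, and take $s=h^\dagger$. Since $\mathcal Ts=q$, we have $J(s)=0$ and $s^+=s$. Thus (5) gives $D(h^\dagger\|p^{k+1})\le D(h^\dagger\|p^k)$, using $\gamma=1$ when $k=0$. Then (7) gives

$$
\gamma K\,F(p^K)\le D(h^\dagger\|p^1)\le D(h^\dagger\|p^0).
$$

Both inequalities in (6) are trivial when their right sides are infinite. The equality in (6) is Step 1. ∎

## C Theoretical results related to the assumptions

*Proof of Proposition 2.* Eq (8) used only $J(p^1)<\infty$, so it is available in both parts. Write $p^*=p_\lambda^*$.

**Convergence without compactness.** Since $p^*\ll h\ll p^1$, Eq (8) gives $J(p^k)\to J(p^*)$. By minimality of $p^*$ and convexity of $F$,

$$
J(p^k)-J(p^*)\ge J(p^k)+J(p^*)-2J\Big(\frac{p^k+p^*}{2}\Big)\ge2\lambda\,\mathbb E_h\log\frac{p^k+p^*}{2\sqrt{p^kp^*}}.
$$

The integrand is nonnegative, and it is bounded away from zero when $p^k/p^*$ is bounded away from one. Hence $p^k/p^*\to1$ in $h$-probability, and therefore in $p^*$-probability. The total variation distance equals $\mathbb E_{p^*}\max(1-p^k/p^*,0)$, which tends to zero by bounded convergence.

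**Singular optima.** Since $r>0$, every $p^k$ with $k\ge1$ has the same null sets as $p^0+h$. The support condition is therefore necessary.

Conversely, assume it, and write $p^*=\rho+\sigma$ with $\rho\ll p^1$ and $\sigma\perp p^1$. There are measures $\sigma_n\ll p^1$, of the same mass as $\sigma$, that converge weakly to $\sigma$. To construct them, approximate $\sigma$ by finitely many atoms in $\operatorname{supp}p^1$, and replace each atom by $p^1$ conditioned on a small ball around it. Put

$$
t_n=(1-\varepsilon)(\rho+\sigma_n)+\varepsilon p^1,\qquad t=(1-\varepsilon)p^*+\varepsilon p^1.
$$

As $\sigma\perp h$, we have $G(t_n)\le G(t)$. Continuity of $r$ gives $\mathcal Tt_n\to\mathcal Tt$ pointwise. Since $\mathcal Tt_n\ge\varepsilon\mathcal Tp^1$, Fatou's lemma gives $\limsup_n F(t_n)\le F(t)$. Applying (8) to $t_n$, we obtain

$$
J_\infty\le J(t)\le(1-\varepsilon)J(p^*)+\varepsilon J(p^1).
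$$

Letting $\varepsilon\to0$ shows that $J_\infty=J(p^*)$.

Finally, (A1) holds for the weak topology. Compactness of $\mathcal P(X)$ and weak lower semicontinuity of $G=D(h\|\cdot)$ are standard. For $F$, apply Fatou's lemma to the nonnegative integrand $q\log(q/\mathcal Tp)-q+\mathcal Tp$. Every cluster point of $(p^k)$ is thus a minimizer, and $p^k\to p^*$ weakly. ∎
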